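# Explained Variance in Gaussian Regression with a Known Predictor Graph, without Sparsity or Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression methods that incorporate a predictor graph use it to select a sparse model, and their guarantees typically require sparse coefficients and an eigenvalue condition. We study what the graph provides when both requirements are dropped. Suppose that $p$ centered Gaussian predictors follow a graphical model on a known graph with edge set $E$. Once $n\ge C\sqrt{p+|E|}\log^3p$, the proportion of explained variance in a Gaussian linear model can be estimated with mean squared error $O(1/n+p/n^2)$, whatever the coefficients and the condition number. This is the minimax rate for a known covariance matrix. Without the graph, order $p$ observations are needed. The same rate holds, outside an event of probability $1/n$, for each standardized linear contrast of the coefficients. Given a tree decomposition, $|E|$ may be replaced by the largest number of edges in a torso. Conversely, when $n$ is below the order of the largest clique minor, no estimator of explained variance has smaller worst-case risk than a constant. These bounds determine the required sample size up to logarithmic factors for graphs of bounded average degree, for chordal graphs, and for almost all random graphs with edge probability at most $1/2$.

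*Keywords:* Graphical model, Multicollinearity, Minimax rate, Score matching, Clique minor

## 1 Introduction

Data sets in genomics and imaging often have many more predictors than observations, and the predictors can be nearly collinear. Their conditional independence graph, however, may be known from earlier studies. Yu and Liu (2016) brought this graph into regression through the identity $\beta=\Omega\Sigma_{xy}$, where $\Omega$ is the precision matrix of the predictors and $\Sigma_{xy}$ is their covariance with the response. Stephenson et al. (2019) and He et al. (2026) added sparsity within neighborhoods. The error bound of He et al. assumes that $\beta$ is sparse, that its support is closed under taking neighbors, and that the loss has restricted strong convexity. This leaves open what the graph contributes by itself, especially under the multicollinearity that motivates these methods.

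An unrestricted $\beta$ cannot be recovered when $n\ll p$, but the variance it explains can still be estimated. For a known covariance matrix, the optimal mean squared error is of order $1/n+p/n^2$ when $n\ge\sqrt p$ (Dicker, 2014; Verzelen and Gassiat, 2018). For an unknown covariance matrix, both papers require an estimate that is accurate in operator norm. Kong and Valiant (2018) showed that error $\epsilon$ otherwise takes about $p^{1-1/\log(1/\epsilon)}$ observations under bounded eigenvalues, and that order $p$ observations are needed without such bounds. Bradic et al. (2022) treat a single coefficient of a dense $\beta$ when the corresponding row of $\Omega$ is sparse.

Eigenvalue conditions have been removed from other tasks. These include graph selection (Misra et al., 2020; Kelner et al., 2020) and sparse regression on graphs of small treewidth (Kelner et al., 2021). Maximum likelihood thresholds (Gross and Sullivant, 2018) are also free of such conditions, but they concern only the existence of an estimate.

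This paper has three aims, all for Gaussian predictors with a known graph:

1. Show that about $\sqrt{p+|E|}$ observations identify a subspace, of about that codimension, on which $\Omega$ is known within a constant factor;
2. Use this subspace to estimate explained variance at the known-covariance rate, together with contrasts and the loss of any fitted model; and
3. Prove lower bounds that match the sample size, up to logarithmic factors, on sparse, chordal and random graphs.

Section 2 fixes notation and explains why direct substitution fails. Section 3 gives the estimator and the theorems. Section 4 applies them to several graph structures, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Linear Model and Explained Variance

We observe $n$ independent copies of $(x,Y)$, where
$$
Y=x^T\beta+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2), \tag{1}
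$$
and $\varepsilon$ is independent of $x\in\mathbb R^p$, $p\ge2$. Write $\Omega=\Sigma^{-1}$ and $v_Y=\operatorname{Var}(Y)$. The explained variance and its proportion are
$$
Q=\beta^T\Sigma\beta=\Sigma_{xy}^T\Omega\Sigma_{xy},\qquad R^2=Q/v_Y .
$$
Set $r_n=1/n+p/n^2$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the Euclidean or operator norm, the Frobenius norm, and the semidefinite order. Positive absolute constants $c,C$ may change from line to line.

### 2.2 Undirected Graphical Model

The predictors follow a graph $G$ if $\Omega_{ij}=0$ for all distinct nonadjacent $i,j$.

A *tree decomposition* of $G$ is a tree of vertex sets $A_1,\dots,A_r$, called bags. The bags cover all vertices and edges, and those containing any given vertex form a subtree. We may take $r\le p$. The *torso* of a bag is its induced subgraph, with its intersection with each adjacent bag made complete. Taking a single bag gives $G$ itself as the only torso.

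Root the tree, list parents before children, and let $S_i$ be the intersection of $A_i$ with its parent, with $S_1=\emptyset$. We use two standard consequences of the global Markov property (Lauritzen, 1996). The marginal vector $x_{A_i}$ follows the torso of $A_i$. Also, given $x_{S_i}$, it is independent of all earlier bags.

The *Hadwiger number* $h(G)$ is the order of the largest clique minor of $G$. It is the largest number of disjoint connected vertex sets that are pairwise joined by an edge.

### 2.3 Substituting an Estimated Precision Matrix

Let $G$ be a star with hub 1, and let $\Omega=I$. The maximum likelihood estimate of $\Omega_{11}$ contains the squared slopes of all $p-1$ leaves on the hub, and is about $1+p/n$. Substituting it into $Q$ is therefore inconsistent unless $n\gg p$. No estimator is uniformly consistent in operator norm for $n\ll p$ either, since it would recover the whole vector of slopes.

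For a star, the remedy is to condition on the hub. A general graph need not have a small set of vertices that plays this role. We will instead learn a small set of linear combinations of the predictors and condition on those.

## 3 Methodology

### 3.1 Weighted Estimating Equation

Sections 3.1 and 3.2 will be applied to each bag. In these sections $x$ is a centered Gaussian vector of dimension at most $p$. Its precision matrix $\Omega$ lies in a known linear space $\mathcal L$ of symmetric matrices, with $\dim\mathcal L\le D$ and $p\le D\le p^2$. We take $p$ larger than an absolute constant and set
$$
\lambda=p^{-4},\quad \ell=\frac{\sqrt D}{\log^2p}\in[1,p],\quad J=\lceil\log_2(4p^{14})\rceil,\quad \eta=\frac1{10J},\quad N_0=\lceil300\ell\log p\rceil .
$$

The identity $\mathbb E[\Omega xx^T]=I$ is linear in $\Omega$. It underlies score matching (Hyvärinen, 2005; Forbes and Lauritzen, 2015). We weight it by $H^{-1}$ for a matrix $H\succ0$, which leads to the following inner product on $\mathcal L$:
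$$
\langle B,B'\rangle_H=\operatorname{tr}(H^{-1}B\Sigma B')+\lambda\operatorname{tr}(BB').
$$
For any inner product $q$ on $\mathcal L$ with orthonormal basis $(B_b)$, define the *leverage matrix*
$$
\Lambda_q=\sum_bB_b\Sigma B_b .
$$
It does not depend on the basis. Write $\Lambda(H)$ when $q=\langle\cdot,\cdot\rangle_H$.

Solving the empirical equation directly would introduce bias. We use stochastic approximation instead (Robbins and Monro, 1951). Given $H$ and $q$, put $B(\theta)=\sum_b\theta_bB_b$ and
$$
\zeta_b(\theta,x)=x^TB_bH^{-1}B(\theta)x-\operatorname{tr}(B_bH^{-1})+\lambda\operatorname{tr}(B_bB(\theta)).
$$
Starting from $\theta_0=0$, with a new observation at each step, compute
$$
\theta_{s+1}=\theta_s-\gamma_s\zeta(\theta_s,x_{s+1}),\qquad \gamma_s=\frac4{200\ell+(s-N_0)_+}. \tag{2}
$$
A run of length $N$ returns $K=B(\theta_N)$.

### 3.2 Leverage Reweighting Algorithm

Recursion (2) is stable when $\Omega\preceq H$ and $\Lambda(H)\preceq\ell H$, and it is accurate in directions where $H$ is comparable to $\Omega$. To find such an $H$, we start from a very large matrix and iterate an estimate of
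$$
\Phi(H)=\tfrac12H+\Omega+\Lambda(H)/\ell .
$$
Related ideas are the estimated weights of the generalized method of moments (Hansen, 1982), the Lewis weight iteration (Cohen and Peng, 2015), and the gradual removal of a ridge term (Kapralov et al., 2014).

Expectations are estimated by the truncated matrix mean of Minsker (2018), recalled in Lemma 1. Every step uses new observations, in numbers specified in Appendix A.5.

**Algorithm 1: Leverage Reweighting**

1. Compute the maximum likelihood estimate $K^{ML}\in\mathcal L$. Replace $x$ by $(2pK^{ML})^{1/2}x$, and transform $\mathcal L$ accordingly.
2. Set $H_0=4p^{10}I$ and $q(B,B')=\lambda\operatorname{tr}(BB')$.
3. For $j=0,\dots,J$, put $H=H_j$ and do the following.
   - (a) For a $q$-orthonormal basis, let $F$ have columns $H^{-1/2}B_bx$. Replace $q$ by the inner product whose Gram matrix in this basis is the truncated mean of $F^TF$ plus $(\lambda\operatorname{tr}(B_bB_c))_{b,c}$.
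   - (b) Form $F$ from the new $q$. Let $H^{-1/2}\hat\Lambda H^{-1/2}$ be the truncated mean of $FF^T$.
   - (c) Let $H^{-1/2}\hat KH^{-1/2}$ be the truncated mean of $H^{-1/2}KH^{-1/2}$ over independent runs of (2) of length $2N_0$.
   - (d) Set $H_{j+1}=\frac12H+\hat K+\hat\Lambda/\ell$.
4. Let $V$ be spanned by the eigenvectors of $H_J^{-1}\hat K$ with eigenvalue at least $3/32$. Return $H_J$, $q$ and $V$ in the original coordinates.

### 3.3 Two Stage Conditioning

Return to model (1). Fix a tree decomposition whose torsos each have at most $m$ edges, and let $D=p+m$. Split the predictor observations into four batches of size $N=\lfloor n/4\rfloor$. On the first batch, run Algorithm 1 for each bag, obtaining subspaces $V_i$.

For bag $i$, consider three spaces of linear functions of $x_{A_i}$:
$$
\mathcal F_i^0\subseteq\mathcal F_i^1\subseteq\mathcal F_i^2 .
$$
The first is spanned by the coordinates in $S_i$. The second is spanned by these and the functions vanishing on $V_i$. The third contains all linear functions of $x_{A_i}$.

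Each of the two inclusions is a *stage*. For a stage, let $z^-$ be a basis of the smaller space and extend it to a basis $z=(z^-,z^+)$ of the larger one. Then proceed as follows.

- On the second batch, estimate the precision matrix of $z$. In the first stage use $(N-\dim z-1)(Z^TZ)^{-1}$, where $Z$ is the data matrix of $z$. In the second stage use a run of (2) of length $N$, with the returned $H$ and $q$. Let $\hat\Theta$ be the $z^+$ block of the estimate.
- On the third and fourth batches, regress $z^+$ on $z^-$ by least squares, obtaining $\hat\Gamma_1$ and $\hat\Gamma_2$.

Define $\hat\Omega$ as the symmetric part of the bilinear form
$$
(x,x')\longmapsto\sum_{\text{stages}}\big(z^+(x)-\hat\Gamma_1z^-(x)\big)^T\,\hat\Theta\,\big(z^+(x')-\hat\Gamma_2z^-(x')\big). \tag{3}
$$
Using two independent regressions removes the bias seen in Section 2.3. If $n\ge100p$, we skip Algorithm 1 and use a single first stage with $z^+=x$. If any operation is undefined, we set $\hat\Omega=0$. The computation consists of one convex likelihood problem per bag and polynomially many matrix operations.

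For regression, split the sample into thirds. Compute $\hat\Omega$ on the first third, and let $\hat c_1,\hat c_2$ be the averages of $Yx$ on the other two. With $\hat v_Y$ the average of $Y^2$, define
$$
\hat\beta=\hat\Omega\hat c_1,\qquad \hat Q=\hat c_1^T\hat\Omega\hat c_2,\qquad \hat R^2=\min\{1,\max\{0,\hat Q/\hat v_Y\}\}.
$$

### 3.4 Theoretical Properties of Estimator

The first result concerns Algorithm 1.

**Theorem 3.1.** *In the setting of Section 3.1, Algorithm 1 uses at most $C\sqrt D\log^3p$ observations. With probability at least $1-p^{-4}$, its output satisfies $\operatorname{codim}V\le C\sqrt D\log^3p$ and*
$$
v^T\Omega v\le v^THv\le16\,v^T\Omega v\qquad\text{for all }v\in V .
$$

A planar graph has a vertex separator of size $O(\sqrt p)$ (Lipton and Tarjan, 1979), whereas a bounded-degree expander has none of size $o(p)$. Theorem 3.1 supplies a conditioning set of nearly the planar size in both cases, made of linear combinations of predictors.

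The main results use the following assumptions.

- **(A1)** Model (1) holds with $\Sigma\succ0$.
- **(A2)** The predictors follow a known graph $G$, given with a tree decomposition whose torsos each have at most $m$ edges. The choice $m=|E|$ is always available.
- **(A3)** $n\ge C_0\sqrt{p+m}\,\log^3p$, for a sufficiently large absolute constant $C_0$.

**Theorem 3.2.** *Assume (A1)–(A3), and put $\Xi=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$. There is an event $\mathcal E$ of probability at least $1-n^{-2}$ such that, for all fixed unit vectors $u,v$,*
$$
\mathbb E\big[(u^T(\Xi-I)v)^2\mid\mathcal E\big]\le Cr_n,\qquad
\mathbb E\big[\|\Xi v\|^2\mid\mathcal E\big]\le C\Big(1+\frac pn\Big),\qquad
\mathbb E\big[\|\Xi\|_F^2\mid\mathcal E\big]\le Cp .
$$

**Theorem 3.3.** *Assume (A1)–(A3). For every $\beta$, $\sigma$ and $\Sigma$ allowed by these assumptions,*
$$
\mathbb E(\hat R^2-R^2)^2\le C\Big(\frac1n+\frac p{n^2}\Big).
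$$
*Moreover, there is an event $\mathcal E$ of probability at least $1-1/n$ such that, for every fixed $a\in\mathbb R^p$,*
$$
\mathbb E\big[(\hat Q-Q)^2\mid\mathcal E\big]\le Cr_nv_Y^2,\qquad
\mathbb E\big[(a^T\hat\beta-a^T\beta)^2\mid\mathcal E\big]\le Cr_nv_Y\,a^T\Omega a .
$$

Theorem 3.3 also measures the error of any fit $\tilde\beta$ computed from independent data, such as the estimator of He et al. (2026). Apply it to the response $Y-x^T\tilde\beta$. Then $Q$ becomes the loss $L=(\tilde\beta-\beta)^T\Sigma(\tilde\beta-\beta)$, which is estimated on $\mathcal E$ with root mean squared error at most $C\sqrt{r_n}(\sigma^2+L)$. An ordinary validation error estimates only the sum $\sigma^2+L$.

For the lower bounds, let $\mathcal M_n(G)$ be the minimax mean squared error for $R^2$ over all models (1) whose predictors follow $G$.

**Theorem 3.4.**

*(i) For every graph, $\mathcal M_n(G)\ge c\min\{1,r_n\}$.*

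*(ii) If $n<h(G)$, then $\mathcal M_n(G)=1/4$, the worst-case risk of the constant $1/2$. For every $\rho\in(0,1)$, the two worst-case error probabilities of any test of $R^2=0$ against $R^2\ge\rho$ then sum to at least one.*

*(iii) If $G$ is a star with hub 1, then for every estimator of $\beta_1$ there is a model with $v_Y=1$ and $\Omega_{11}\le2$ under which its error is at least $c\min\{1,\sqrt p/n\}$ with probability at least $1/4$.*

Part (i) is the known-covariance bound of Verzelen and Gassiat (2018). With Theorem 3.3, it gives $\mathcal M_n(G)\asymp r_n$ under (A3). Part (iii) shows that the term $p/n^2$ cannot be removed from the bound for contrasts, even on trees.

## 4 Sample Size under Different Graph Structures

Fix a sufficiently small absolute constant $\epsilon_0>0$, and let $n^*(G)$ be the least $n$ with $\mathcal M_n(G)\le\epsilon_0$. Theorems 3.3 and 3.4 give
$$
\max\{\sqrt p,\,h(G)\}\ \le\ n^*(G)\ \le\ C\sqrt{p+m}\,\log^3p .
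$$

### Scenario 1: Sparse

If $|E|=O(p)$, then $n^*(G)$ is $\sqrt p$ up to a factor $O(\log^3p)$. This includes lattices of fixed dimension, bounded-degree expanders, and sparse graphs with hubs. Knowing such a graph is nearly as useful as knowing $\Sigma$.

### Scenario 2: Chordal

A chordal graph with largest clique size $\omega$ has a decomposition into cliques, so $m\le\omega^2$ and $h(G)\ge\omega$. Hence $n^*(G)$ is $\sqrt p+\omega$ up to the same factor. Band graphs and unions of complete blocks are examples.

### Scenario 3: Random

Let each edge be present independently with probability $\pi\le1/2$. Fountoulakis et al. (2008) proved that, if $p\pi$ exceeds a large constant, then with probability tending to one $h(G)$ is of order $p/\sqrt{\log_{1/(1-\pi)}(p\pi)}$. For smaller $\pi$, Scenario 1 applies. Thus, with probability tending to one,
$$
c\sqrt{(p+|E|)/\log p}\ \le\ n^*(G)\ \le\ C\sqrt{p+|E|}\,\log^3p .
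$$
At average degree $d\ge1$, the requirement is about $\sqrt{pd}$. A typical neighborhood regression, in contrast, needs only about $d$ observations.

## 5 Conclusion

For Gaussian predictors, a known graph allows explained variance to be estimated at the known-covariance rate from about $\sqrt{p+|E|}$ observations. No sparsity of the coefficients and no bound on multicollinearity is needed. Up to logarithmic factors, this sample size is necessary on sparse graphs and on random graphs.

The graph may come from an independent study and may contain false edges, which enter only through $m$. The theorems do not cover missing edges or a graph estimated from the same observations. We have not determined $n^*(G)$ for every graph, and we do not know whether the logarithmic factors are necessary. The constants are large, and no claim is made about performance at small sample sizes.

## Appendix A: Detailed Derivations

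Sections A.1–A.5 use the setting of Section 3.1. Two inner products are *within a factor $a$* if each quadratic form is at most $a$ times the other.

### A.1 Matrix Means and Leverage

Let $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, applied to a symmetric matrix through its eigenvalues.

**Lemma 1** (Minsker, 2018, Theorem 3.1). *Let $Z_1,\dots,Z_N$ be independent copies of a symmetric $k\times k$ matrix $Z$ with $\|\mathbb EZ^2\|\le w$. For $s>0$, the truncated mean $\frac w{Ns}\sum_i\psi(sZ_i/w)$ is within $s$ of $\mathbb EZ$ in operator norm, with probability at least $1-2k\exp(-Ns^2/(2w))$.*

We always have $k\le p^2$, so $N\ge Cws^{-2}\log p$ gives failure probability at most $p^{-5}$. If $Z\succeq0$, the ordinary mean dominates the truncated mean, because $\psi(t)\le t$ for $t\ge0$.

**Lemma 2.** *Let $F$ have centered jointly Gaussian entries, and put $a=\|\mathbb EF^TF\|$ and $a'=\|\mathbb EFF^T\|$. Then*
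$$
\|\mathbb E(F^TF)^2\|\le a^2+2aa',\qquad \|\mathbb E(FF^T)^2\|\le a'^2+2aa' .
$$

*Proof.* Write the columns as $M_bg$, with $g$ standard normal. For a unit vector $v$, let $M=\sum_bv_bM_b$. The entry $(F^TFv)_b=g^TM_b^TMg$ has variance at most $2\|M_b^TM\|_F^2$. Since $\sum_bM_bM_b^T=\mathbb EFF^T$, these variances sum to at most $2a'\|M\|_F^2\le2aa'$. The squared means sum to at most $a^2$. Transposing $F$ gives the second bound. ∎

We need three properties of leverage. First,
$$
q'\ge q/a\quad\Longrightarrow\quad\Lambda_{q'}\preceq a\Lambda_q, \tag{4}
$$
as is seen in a basis that is $q$-orthonormal and $q'$-orthogonal. Second, the definition gives
$$
\operatorname{tr}(H^{-1}\Lambda(H))\le D. \tag{5}
$$
Third, for a random coefficient vector $e$ in a $q$-orthonormal basis,
$$
\mathbb E[B(e)\Sigma B(e)]\preceq\|\mathbb Eee^T\|\,\Lambda_q. \tag{6}
$$
Indeed, if $M$ has columns $\Sigma^{1/2}B_bu$, then $u^TB(e)\Sigma B(e)u=\|Me\|^2$ and $\|M\|_F^2=u^T\Lambda_qu$.

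### A.2 The Weight Recursion

Consider the normalization
$$
p^{-4}I\preceq\Omega\preceq I. \tag{7}
$$
Lemma 4 will show that Step 1 of Algorithm 1 achieves it.

**Lemma 3.** *Assume (7). Let $H_0=4p^{10}I$ and $i\le J$, and suppose that*
$$
(1+\eta)^{-1}\Phi(H_j)\preceq H_{j+1}\preceq(1+\eta)\Phi(H_j)\qquad(j<i). \tag{8}
$$
*Then $\Omega\preceq H_i$ and $\Lambda(H_i)\preceq\ell H_i$. If $i\ge1$, the inner products of $H_{i-1}$ and $H_i$ are within a factor $2.1$. If $i=J$, there is a subspace of codimension at most $5JD/\ell$ on which $v^TH_Jv\le8v^T\Omega v$.*

*Proof.* If $H'\preceq aH$ with $a\ge1$, then $\langle\cdot,\cdot\rangle_{H'}\ge\langle\cdot,\cdot\rangle_H/a$. By (4), $\Phi(H')\preceq a\Phi(H)$.

A matrix of unit length for $\langle\cdot,\cdot\rangle_H$ has squared Frobenius norm at most $1/\lambda$. Hence $\Lambda(H)\preceq p^{10}I$ for every $H$, and $\Phi(H_0)\preceq H_0$.

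Suppose that $\Phi(H_j)\preceq aH_j$ with $a\ge1$. Then $H_{j+1}\preceq(1+\eta)aH_j$, and so
$$
\Phi(H_{j+1})\preceq(1+\eta)a\,\Phi(H_j)\preceq(1+\eta)^2aH_{j+1}.
$$
Since $(1+\eta)^{2J}<5/4$, induction gives $\Phi(H_j)\preceq\frac54H_j$ for all $j\le i$. Thus $\Omega+\Lambda(H_i)/\ell\preceq H_i$. Also $H_{i-1}/2.1\preceq H_i\preceq2.1H_{i-1}$ by (8). This proves the first two claims.

For the last claim, put $\Psi=\ell^{-1}\sum_{j<J}2^{j+1-J}\Lambda(H_j)$. Unroll both sides of (8), using $(1+\eta)^J<9/8$ and $2^{-J}H_0\preceq\Omega$. This gives
$$
H_J\preceq\tfrac98(3\Omega+\Psi),\qquad H_J\succeq\tfrac89\,2^{j-J}H_j .
$$
The second inequality and (5) imply $\operatorname{tr}(H_J^{-1}\Psi)\le\frac94JD/\ell$. Therefore $v^T\Psi v\le\frac12v^TH_Jv$ on a subspace of codimension at most $5JD/\ell$. On that subspace, the first inequality gives $v^T\Omega v\ge\frac7{54}v^TH_Jv\ge\frac18v^TH_Jv$. ∎

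### A.3 Removing the Condition Number

**Lemma 4.** *For any $\Omega\succ0$ in $\mathcal L$, the estimate $K^{ML}$ from $C\sqrt D\log^3p$ observations exists and satisfies $\Omega\preceq2pK^{ML}\preceq p^4\Omega$, with probability at least $1-3p^{-5}$.*

*Proof.* Maximum likelihood is equivariant under linear changes of coordinates, so we may take $\Omega=I\in\mathcal L$. Apply Lemma 3 to the exact recursion $H_{j+1}=\Phi(H_j)$. It gives a deterministic $H\succeq I$ with $\Lambda(H)\preceq\ell H$, and an orthogonal projection $P$ of rank $t\le5JD/\ell$ with $\|H^{1/2}(I-P)\|^2\le8$. In particular, $I-P\preceq8H^{-1}$.

Let $\hat\Sigma$ be the average of $xx^T$. Form $F$ from a basis orthonormal for $\langle\cdot,\cdot\rangle_H$. Lemma 2 gives $\|\mathbb E(F^TF)^2\|\le3\ell$. By Lemma 1 with $s=1/2$ and the remark after it, with probability at least $1-p^{-5}$,
$$
\operatorname{tr}(H^{-1}B\hat\Sigma B)\ge\operatorname{tr}(H^{-1}B^2)-\tfrac12\langle B,B\rangle_H\qquad\text{for all }B\in\mathcal L .
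$$
Writing $\alpha=\operatorname{tr}(B\hat\Sigma B)$, we obtain
$$
\|(I-P)B\|_F^2\le8\operatorname{tr}(H^{-1}B^2)\le16\alpha+8\lambda\|B\|_F^2 .
$$

The sample size is at least $C(t+\log p)$. Standard Gaussian singular value and chi-square bounds therefore give $P\hat\Sigma P\succeq P/4$ and $\operatorname{tr}\hat\Sigma\le2p$, each with probability at least $1-p^{-5}$. Put $B'=B-PBP$, so that $\|B'\|_F^2\le2\|(I-P)B\|_F^2$. Then
$$
\|PBP\|_F^2\le4\|PBP\hat\Sigma^{1/2}\|_F^2\le8\alpha+16p\|B'\|_F^2 .
$$
Hence $\|B\|_F^2\le8\alpha+34p(16\alpha+8\lambda\|B\|_F^2)$, which implies $\|B\|_F^2\le Cp\alpha$. For $B\succeq0$ we have $\alpha\le\|B\|\operatorname{tr}(B\hat\Sigma)$, and so
$$
\|B\|\le Cp\operatorname{tr}(B\hat\Sigma).
$$

It follows that $\operatorname{tr}(K\hat\Sigma)-\log\det K$ attains its minimum over positive definite $K\in\mathcal L$. The minimizer satisfies $\operatorname{tr}(BK^{-1})=\operatorname{tr}(B\hat\Sigma)$ for all $B\in\mathcal L$. Taking $B=K$ gives $\|K\|\le Cp^2$. Taking $B=I$ gives $K\succeq I/(2p)$. The claim follows for large $p$. ∎

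### A.4 Stochastic Approximation

**Lemma 5.** *Assume (7), $\Omega\preceq H$ and $\Lambda(H)\preceq\ell H$, and let $q$ be within a factor 2 of $\langle\cdot,\cdot\rangle_H$. For a run of (2) of length $2N_0\le N\le p^3$, the error $\Delta=K-\Omega$ satisfies*
$$
\mathbb E(u^T\Delta v)^2\le\frac CN(u^THu)(v^T\Omega v),\qquad
\mathbb E[\Delta\Sigma\Delta]\preceq CH,\qquad
\pm\mathbb E\Delta\preceq\frac CpH .
$$

*Proof.* Write $\Omega=B(\theta^*)$, and let $\mathcal A=(\langle B_b,B_c\rangle_H)_{b,c}$, so that $I/2\preceq\mathcal A\preceq2I$. Since $\Omega\Sigma=I$,
$$
\mathbb E\zeta(\theta,x)=\mathcal A(\theta-\theta^*)+f,\qquad f_b=\lambda\operatorname{tr}(\Omega B_b).
$$
We have $\|f\|^2\le2\lambda\|\Omega\|_F^2\le2p^{-3}$. The root $\theta^\circ=\theta^*-\mathcal A^{-1}f$ therefore satisfies $\|\theta^\circ-\theta^*\|^2\le8p^{-3}$. Also $\|\theta^*\|^2\le2(p+1)$, so $\|\theta^\circ\|^2\le8p$.

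Let $e_s=\theta_s-\theta^\circ$ and $g_s=\|\mathbb Ee_se_s^T\|$. By (4), $\Lambda_q\preceq2\ell H$. Write $B(\theta_s)=\Omega+B(\theta^\circ-\theta^*)+B(e_s)$ and apply (6) to obtain
$$
\mathbb E[B(\theta_s)\Sigma B(\theta_s)]\preceq3(1+16\ell p^{-3}+2\ell g_s)H\preceq6(1+\ell g_s)H .
$$
For a unit vector $w$, the variance of $w^T\zeta(\theta_s,x_{s+1})$ given $\theta_s$ is at most
$$
2\|\Sigma^{1/2}B(w)H^{-1}B(\theta_s)\Sigma^{1/2}\|_F^2 .
$$
Its expectation is at most $12(1+\ell g_s)\operatorname{tr}(H^{-1}B(w)\Sigma B(w))\le24(1+\ell g_s)$. Because $\gamma_s\le1/(50\ell)$,
$$
g_{s+1}\le(1-\gamma_s/2)^2g_s+24\gamma_s^2(1+\ell g_s)\le(1-\gamma_s/2)g_s+24\gamma_s^2 .
$$

The first $N_0$ steps have constant size, and $(1-\gamma_0/2)^{N_0}\le p^{-3}$. Thus $g_{N_0}\le48\gamma_0+8p^{-2}\le384/(200\ell)$. Afterwards $\gamma_s=4/k$, with $k=200\ell+s-N_0$. If $g_s\le384/k$, then $g_{s+1}\le384(k-1)/k^2\le384/(k+1)$. Consequently $g_N\le768/N$. The means obey $\mathbb Ee_{s+1}=(I-\gamma_s\mathcal A)\mathbb Ee_s$. For $e=\theta_N-\theta^*$ we conclude that
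$$
\|\mathbb Eee^T\|\le C/N,\qquad\|\mathbb Ee\|\le C/p .
$$

Finally, $\Delta=B(e)$, and for every $w$,
$$
(u^TB(w)v)^2\le\|H^{-1/2}B(w)\Sigma^{1/2}\|_F^2\,(u^THu)(v^T\Omega v)\le2\|w\|^2(u^THu)(v^T\Omega v).
$$
This gives the first and third claims. The second follows from (6) and $N\ge\ell$. ∎

### A.5 Proof of Theorem 3.1

By Lemma 4, Step 1 establishes (7). Put $\delta=\eta/20$. We show by induction that, at the start of round $j$, (8) holds for all earlier rounds and $q$ is within a factor 3 of $\langle\cdot,\cdot\rangle_{H_j}$. For $j=0$ this follows from (7).

In round $j$, Lemma 3 gives $\Omega\preceq H$ and $\Lambda(H)\preceq\ell H$. We analyze each step conditionally on the earlier observations.

*Step (a).* By (4), $\|\mathbb EF^TF\|\le3$ and $\|\mathbb EFF^T\|\le3\ell$. By Lemma 2, we may use Lemma 1 with $w=27\ell$ and $s=\delta/3$. This takes $C\ell\log^3p$ observations. The new $q$ lies between $1-\delta$ and $1+\delta$ times $\langle\cdot,\cdot\rangle_H$.

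*Step (b).* Now Lemma 2 allows $w=12\ell^2$. Take $s=\delta\ell$, which needs $C\log^3p$ observations. Then $\pm(\hat\Lambda-\Lambda_q)\preceq\delta\ell H$. By (4), $\pm(\hat\Lambda-\Lambda(H))\preceq3\delta\ell H$.

*Step (c).* Since $H^{-1}\preceq\Sigma$, Lemma 5 gives
$$
\mathbb E[KH^{-1}K]\preceq2\Omega+2\mathbb E[\Delta\Sigma\Delta]\preceq CH .
$$
Use Lemma 1 with $w=C$ and $s=\delta$. This takes $C\log^3p$ runs, and hence $C\ell\log^4p$ observations. The bias in Lemma 5 is at most $\delta H$ for large $p$, so $\pm(\hat K-\Omega)\preceq2\delta H$.

Together these bounds give
$$
\pm(H_{j+1}-\Phi(H))\preceq5\delta H\preceq\tfrac\eta2\Phi(H),
$$
which implies (8). For $j<J$, Lemma 3 shows that the new $q$ is within a factor 3 of the next inner product. This completes the induction.

In the last round, $v^T\hat Kv\ge(\frac18-2\delta)v^THv\ge\frac3{32}v^THv$ on the subspace from Lemma 3. By the Courant–Fischer theorem, $\operatorname{codim}V\le5JD/\ell\le C\sqrt D\log^3p$. On $V$,
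$$
v^T\Omega v\ge\big(\tfrac3{32}-2\delta\big)v^THv\ge\tfrac1{16}v^THv .
$$
The rounds use $C\ell\log^5p=C\sqrt D\log^3p$ observations, as does Step 1. The failure probability is at most $(3J+6)p^{-5}\le p^{-4}$. ∎

On the same event, the returned $H$ and $q$ satisfy the hypotheses of Lemma 5 in the coordinates of Step 1. Later runs of (2) are made in those coordinates. The conclusions of Lemma 5 are unchanged by a linear change of coordinates.

### A.6 Proof of Theorem 3.2

If $n\ge100p$, let $\mathcal E$ be the whole sample space. For large $C_0$, this case covers all $p$ below any fixed constant. Otherwise, let $\mathcal E$ be the event that Algorithm 1 succeeds on every bag. Its complement has probability at most $p^{-3}\le n^{-2}$.

Condition on a first batch in $\mathcal E$. Each $S_i$ is complete in a torso, so $|S_i|\le\sqrt{2m}+1$. Theorem 3.1 and (A3) then give $\dim\mathcal F_i^1\le N/2$.

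*Coordinates.* The form (3) does not depend on the bases chosen for the stages. For the analysis, take $z^-$ standard normal, and replace $z^+$ by its standardized population residual on $z^-$. By Section 2.2, this residual is independent of all earlier stages. The residuals therefore form a standard normal coordinate system for $x$. In it, (3) has matrix
$$
W=(I-U_1)^TT(I-U_2),
$$
and $\Xi$ is orthogonally similar to $(W+W^T)/2$. Here $T$ is block diagonal with the blocks $\hat\Theta$, and $U_1,U_2$ contain the least squares errors. These three matrices are independent.

*The diagonal blocks.* Each block $T_k$ satisfies, for unit vectors $u,v$,
$$
\mathbb E(u^T(T_k-I)v)^2\le C/n,\qquad\mathbb ET_k^2\preceq CI. \tag{9}
$$
For a second stage, the block acts on $\{z^-=0\}\subseteq V_i$, so (9) follows from Lemma 5 and Theorem 3.1. For a first stage with $t=\dim z\le N/2$, the variable $u^T(Z^TZ)^{-1}u$ is distributed as $1/\chi^2_{N-t+1}$. Thus $u^TT_ku$ has mean 1 and variance $2/(N-t-3)$. Polarization gives the first bound in (9), and summing it over a basis gives the second.

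The bounds (9) also hold for $T$. To see this for the first bound, split $u,v$ into blocks, and use Minkowski's inequality with $\sum_k\|u_k\|\|v_k\|\le1$. Independence between blocks is not needed.

*The regression errors.* Let $U$ be $U_1$ or $U_2$. Given the data for earlier stages, the rows of $U$ in one stage are independent and centered. Distinct rows are therefore uncorrelated. A row has covariance $P/(N-t-1)$, where $P$ is the orthogonal projection onto the span of its regressors and $t=\operatorname{rank}P\le N/2$. Hence, for a unit vector $v$,
$$
\mathbb E(Uv)(Uv)^T\preceq(C/n)I,\qquad\mathbb EUU^T\preceq CI. \tag{10}
$$

*The three bounds.* Expand
$$
u^T(W-I)v=u^T(T-I)v-(U_1u)^TTv-u^TTU_2v+(U_1u)^TTU_2v .
$$
By (9) and (10), the first three terms have second moments at most $C/n$. The last has second moment at most $Cn^{-2}\mathbb E\|T\|_F^2\le Cp/n^2$. This proves the first claim.

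Integrating over $U_1$ and then over $T$ gives $\mathbb E\|Wv\|^2\le C\,\mathbb E\|(I-U_2)v\|^2$. This is at most $C(1+p/n)$. Summing the same inequality over a basis gives $\mathbb E\|W\|_F^2\le C\,\mathbb E\|I-U_2\|_F^2\le Cp$. All these bounds also hold for $W^T$, and therefore for $\Xi$. ∎

### A.7 Proof of Theorem 3.3

Enlarge $C_0$ so that Theorem 3.2 applies to the first third of the sample, and condition on its event $\mathcal E$. Put $\mu=\Sigma^{1/2}\beta$, so that $\|\mu\|^2=Q\le v_Y$. The vector $Y\Sigma^{-1/2}x$ has mean $\mu$ and covariance $v_YI+\mu\mu^T$. Thus $\Sigma^{-1/2}\hat c_i=\mu+w_i$, where $w_1,w_2,\Xi$ are independent, $\mathbb Ew_i=0$, and $\mathbb Ew_iw_i^T\preceq(Cv_Y/n)I$. We have
$$
\begin{aligned}
a^T(\hat\beta-\beta)&=(\Omega^{1/2}a)^T\big[(\Xi-I)\mu+\Xi w_1\big],\\
\hat Q-Q&=\mu^T(\Xi-I)\mu+w_1^T\Xi\mu+\mu^T\Xi w_2+w_1^T\Xi w_2 .
\end{aligned}
$$
The three bounds of Theorem 3.2 control the terms containing zero, one and two of the $w_i$, respectively. This proves both conditional bounds.

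When $\hat v_Y\ge v_Y/2$,
$$
|\hat R^2-R^2|\le2\big(|\hat Q-Q|+|\hat v_Y-v_Y|\big)/v_Y .
$$
Unconditionally, $\operatorname{Var}(\hat v_Y)=2v_Y^2/n$. The events $\{\hat v_Y<v_Y/2\}$ and $\mathcal E^c$ therefore have total probability at most $C/n$, and on them the error is at most one. The bound for $\hat R^2$ follows. ∎

### A.8 Proof of Theorem 3.4

*(i)* The identity matrix follows every graph. For $\Sigma=I$ and unrestricted $\beta$, Proposition 2.4 of Verzelen and Gassiat (2018) gives a minimax risk of at least
$$
c\Big(\min\big\{1,\,[(p/n)\log(1+p^{-1/2})]^2\big\}+1/n\Big).
$$
This implies the claim.

*(ii)* Put $h=h(G)$ and fix $\rho<\rho'<1$. We first treat $h$ predictors with no graph restriction, a case for which Kong and Valiant (2018) prove a lower bound of order $h$.

Let $\xi_1,\dots,\xi_{h-1},z,z'$ be independent standard normal variables, and set $\xi_h=\theta^T\xi_{<h}+z$. Under the null hypothesis, let $Y=z'$. Under the alternative, let $Y=\sqrt{\rho'}z+\sqrt{1-\rho'}z'$. Both are linear models in $\xi$, with $R^2=0$ and $R^2=\rho'$. Give $\theta$ the prior $N(0,\tau^2I)$.

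The $n\times(h-1)$ data matrix $Z$ of $\xi_{<h}$ and the response vector $\mathbf Y$ have the same joint law under both mixtures. Given them, the last predictor column has law
$$
N(0,\ \tau^2ZZ^T+I)\qquad\text{or}\qquad N\big(\sqrt{\rho'}\,\mathbf Y,\ \tau^2ZZ^T+(1-\rho')I\big).
$$
Since $n\le h-1$, the matrix $ZZ^T$ is almost surely invertible. By dominated convergence, the total variation distance between the mixtures tends to zero as $\tau\to\infty$. Restricting the prior to a large ball changes this distance arbitrarily little. The precision matrices $K$ of $\xi$ then range over a compact set of positive definite matrices.

We embed these models in $G$ by making some edges very stiff, a device used for graph minors by Colin de Verdière (1998). Choose $h$ disjoint connected sets that are pairwise adjacent. In set $i$, choose a root $o_i$ and a spanning tree. For $i<j$, choose an edge $a_{ij}b_{ij}$ between sets $i$ and $j$. Let $O$ be the set of remaining vertices. Consider the quadratic form
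$$
M^2\sum_{ab\text{ tree edge}}(x_a-x_b)^2+\sum_iK_{ii}x_{o_i}^2+2\sum_{i<j}K_{ij}x_{a_{ij}}x_{b_{ij}}+\|x_O\|^2 .
$$
Its matrix follows $G$. Use as coordinates the root values $\xi$, the vector $d$ of tree differences multiplied by $M$, and $x_O$. This change of coordinates does not depend on $K$. As $M\to\infty$, the form converges to $\xi^TK\xi+\|d\|^2+\|x_O\|^2$, uniformly over our compact set. It is thus a valid precision matrix for large $M$.

Keep the same conditional law of $Y$ given $\xi$. The laws of the sample converge uniformly in total variation to those above, augmented by independent noise. The alternative values of $R^2$ converge uniformly to $\rho'$. We obtain priors on $\{R^2=0\}$ and $\{R^2\ge\rho\}$ whose mixtures are arbitrarily close. This proves the testing claim.

Since $t^2+(\rho-t)_+^2\ge\rho^2/2$ for all $t$, it also gives $\mathcal M_n(G)\ge\rho^2/4$. Let $\rho\uparrow1$. The constant estimator $1/2$ gives the matching upper bound.

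*(iii)* Let $x_1$ and $Y$ be independent standard normal variables. Given them, let the vector of leaves have law $N(bw,I-bb^T)$, where $w=x_1+Y$ and $\|b\|^2\le1/6$. Subtracting $bx_1$ from the leaves gives a standard normal vector that is independent of $x_1$ and has covariance $b$ with $Y$. The predictors therefore follow the star, with $\beta_1=-\|b\|^2$ and $\Omega_{11}=1+\|b\|^2$.

Let $L_b$ be the likelihood ratio of one observation against $b=0$, and put $t=b^Tb'$. Mehler's formula gives
$$
\mathbb E_0[L_bL_{b'}\mid w]=(1-t^2)^{-1/2}\exp\{tw^2/(1+t)\}.
$$
Averaging over $w\sim N(0,2)$ yields $\{(1-t)(1-3t)\}^{-1/2}\le e^{4|t|}$.

Draw the entries of $b$ and $b'$ independently and uniformly from $\pm\sqrt{\delta/(p-1)}$, with $\delta=c\min\{1,\sqrt p/n\}$. For small $c$, Hoeffding's inequality gives $\mathbb Ee^{4n|t|}\le2$. The mixture then has chi-square divergence at most 1 from the null model, and hence total variation distance at most $1/2$. The values of $\beta_1$ differ by $\delta$. Every estimator therefore has error at least $\delta/2$ with probability at least $1/4$ under one of these models. ∎
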